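# Separating Incomplete from Noisy Teachers under Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two faulty membership oracles. The incomplete oracle withholds a random subset of the labels, and the noisy oracle flips a random subset of them. Feldman and Shah (2009) proved that the first is strictly stronger than the second if learning parities with noise is intractable. They asked whether a more general assumption suffices.

We construct one concept class that is exactly learnable from incomplete queries. We show that it is not even weakly learnable with noisy queries, at any inverse polynomial noise rate, unless *every* concept class is learnable over the uniform distribution with perfect queries. In particular, one-way functions suffice.

We also identify the weakest possible assumption for weak learning from queries over the uniform distribution. At each noise rate, the two oracles are separated if and only if some polynomial-size class is hard to learn from the noisy one.

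*Key words:* Membership queries, persistent noise, incomplete oracle, hardness of learning.

## 1 Introduction

A teacher who answers membership queries (MQs) can fail by declining to answer or by answering wrongly. The *incomplete* oracle of Angluin and Slonim [2] models the first failure: each label is withheld with probability $p$. The *noisy* oracle of Goldman, Kearns, and Schapire [12] models the second: each label is flipped with probability $\eta$. In both cases the faults persist, so repeating a query does not help. Monotone DNF formulas are learnable with equivalence queries and the incomplete oracle even when almost all labels are withheld [2,7]. General DNF formulas are learnable over the uniform distribution with the noisy oracle [19].

Replacing missing labels by coin flips turns an incomplete oracle into a noisy one. Feldman and Shah [10] showed that no converse holds if the noisy parity problem at rate $\eta$ is intractable. Under this assumption they gave a class that is exactly learnable from incomplete MQs but not weakly PAC learnable with noisy MQs of rate $\eta$. They left open whether a more general complexity assumption would do. To our knowledge, theirs is the strongest previous separation of these models.

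Our first result answers their question. Call a noise rate *admissible* if $n^{-c}\le\eta(n)\le 1/2-n^{-c}$ for some constant $c$ and all large $n$.

**Theorem 1.1** *There is an explicit concept class $\mathcal F$ with the following properties.*

1. *$\mathcal F$ is exactly learnable from incomplete MQs, in time polynomial in $n$, the size of the target, and $1/(1-p)$.*
2. *Suppose that some concept class is not PAC learnable over the uniform distribution with perfect MQs. Then, for every admissible $\eta$, $\mathcal F$ is not weakly PAC learnable over the uniform distribution with noisy MQs of rate $\eta$. Nor is it exactly learnable from equivalence queries and such MQs.*

The assumption holds if one-way functions exist [13,15,26], and hence if noisy parities are hard [5]. It is a worst-case assumption, the same one that separates incomplete from *perfect* queries in [10, Theorem 4.1].

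The range of noise rates is also wider than before. Noisy parities are easy when $\eta=O((\log n)/n)$, so the earlier theorem says nothing about those rates. For classes of polynomial size the range cannot be extended to negligible $\eta$, since an efficient learner would then almost never see an error.

Any separation requires that *something* be hard to learn from noisy queries. Our second result says that nothing more is required.

**Theorem 1.2** *For every admissible $\eta$ the following are equivalent, where weak learning is over the uniform distribution.*

1. *Some polynomial-size class is not weakly learnable from noisy MQs of rate $\eta$ alone.*
2. *Some polynomial-size class is exactly learnable from incomplete MQs, but is not weakly learnable from noisy MQs of rate $\eta$ alone.*

In Theorem 1.1, as in [10], the noisy learner also receives correctly labeled random examples. In that model we obtain the equivalence against non-uniform learners.

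**Theorem 1.3** *Let $\eta$ be admissible, with $\eta(n)\ge n^{-1+\gamma}$ for a constant $\gamma>0$. The equivalence of Theorem 1.2 also holds when the weak learners are non-uniform and receive noise-free random examples.*

The construction is short. Each concept contains its own description, which can be read only by naming a positive example in each of many designated blocks of the domain. An incomplete oracle never lies, so it lets the learner collect such examples. A noisy oracle leaves doubt about every candidate, and the doubt compounds across the blocks.

If the blocks were labeled at random, this would finish the argument. But one class has to tolerate every omission rate, so the blocks must have superpolynomial size and their labels must come from a small circuit. Most of our work goes into showing that an algorithm that finds the positive examples for every small circuit yields a learner for all small circuits. For Theorems 1.2 and 1.3 this reduction has only noisy labels itself, and cannot check whether the examples were found. We replace the check by a polynomial of constant degree in the true labels, and estimate that polynomial without bias from the noisy ones.

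Several ingredients come from earlier work. Hiding a description in a small part of the domain is the method of Simon [25] and of [10]. Releasing a secret to whoever passes a test on a received word is the idea behind the obfuscation-based wiretap codes of Ishai et al. [17,18]. The advantage of an erasure channel over a symmetric channel on rare symbols is known in information theory (cf. [21]). Blanc, Huang, Malkin, and Servedio [4] use pseudorandom functions and the gap between erasures and flips to separate two models of corrupted random examples.

We turn a distinguisher into a learner through the Nisan–Wigderson generator [23], following Impagliazzo and Wigderson [16] and Carmosino et al. [8,9]; see also [24] and the survey [11]. We also use Levin's trick of hashing a large domain into a small one [20], a standard moment bound (cf. [3]), and the standard unbiased correction for label noise (cf. [22]).

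### 1.1 Organization

Section 2 fixes the models. Section 3 contains the construction, the main reduction, and the proof of Theorem 1.1. Section 4 derives Theorems 1.2 and 1.3 from the same reduction.

## 2 Preliminaries

### 2.1 Learning Models

Concepts are functions $\{0,1\}^n\to\{0,1\}$. Every concept class comes with a representation that can be evaluated in polynomial time, and $\mathrm{size}(c)$ is the length of the shortest representation of $c$. A class has *polynomial size* if $\mathrm{size}(c)\le \mathrm{poly}(n)$ for all its members. Such a class lies in $\mathrm{SIZE}(n^b)$ for some constant $b$, where $\mathrm{SIZE}(n^b)$ denotes the functions with circuits of size at most $n^b$.

We use Valiant's PAC model [26] and Angluin's exact model [1]. "Learnable" always means efficiently learnable, and hypotheses are arbitrary circuits. Random examples can simulate equivalence queries [1], so exact learnability implies PAC learnability with the same membership oracle.

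Let $\mathrm{corr}(h,f)=\mathbf E_x[(-1)^{h(x)+f(x)}]$ for uniform $x$. A *weak learner* outputs, with probability $1-o(1)$, a hypothesis whose correlation with the target $c$ is at least $1/\mathrm{poly}(n,\mathrm{size}(c))$. Thus weak learning is always over the uniform distribution. A *non-uniform* learner receives polynomially many bits of advice that depend only on $n$.

Logarithms are binary, *negligible* means $n^{-\omega(1)}$, and $n$ is assumed large throughout.

### 2.2 Faulty Membership Oracles

Independently for each point $x$, the oracle $\mathrm{IMQ}^p(c)$ answers $\perp$ with probability $p$ and $c(x)$ otherwise. Likewise, $\mathrm{NMQ}^\eta(c)$ answers $1-c(x)$ with probability $\eta$ and $c(x)$ otherwise. Both repeat their answer on a repeated query.

A learner *from $\mathrm{NMQ}^\eta$ alone* has no other oracle. A *PAC learner with $\mathrm{NMQ}^\eta$* also has noise-free random examples. Noise rates are rational and computable in polynomial time. We ignore the exponentially small errors caused by sampling with fair coins.

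As in [10], a learner with $\mathrm{IMQ}^p$ may take time polynomial in $\tau=1/(1-p)$. Our learner uses incomplete queries alone whenever $\tau\le2^{n/4}$. For larger $\tau$ we follow [10]: equivalence queries or random examples allow the target to be learned point by point, since $2^{O(n)}=\mathrm{poly}(\tau)$.

## 3 Separation from Any Class That Is Hard with Perfect MQs

We begin with a known fact, the amplification theorem of Boneh and Lipton [6]. We prove the version we need, following Levin's proof of the XOR lemma [14,20].

**Lemma 3.1** *If $\mathrm{SIZE}(n)$ is weakly learnable from perfect MQs, then every concept class is PAC learnable over the uniform distribution with perfect MQs.*

**Proof:** Use $\pm1$ labels. Let the target $f$ have $n$ variables and a circuit of size $s$, and let $0<\epsilon<1$. After adding dummy variables, $f(x_1)\cdots f(x_J)$ has $n'=O(J(n+s))$ variables and circuit size at most $n'$. We can answer MQs to it, so we obtain a hypothesis $h$ with correlation at least $\alpha=(n')^{-O(1)}$. Take $J=C\lceil(n+s)/\epsilon\rceil^2$, with the constant $C$ large enough that $(1+\epsilon/2)^J\alpha>1$.

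For a prefix $u=(x_1,\dots,x_j)$, let $\Phi(u)$ be the average of $h\cdot\prod_{i>j}f(x_i)$ over the remaining variables. Then $|\Phi|\le1$, the empty prefix has $\Phi\ge\alpha$, and $\Phi(u)=\mathbf E_x[\Phi(u,x)f(x)]$ for $j<J$.

Start from the empty prefix. Sample polynomially many $x$, and estimate $\Phi(u)$ and each $\Phi(u,x)$ within $\epsilon\alpha/20$. If some estimated ratio $|\Phi(u,x)/\Phi(u)|$ is at least $1+3\epsilon/4$, append that $x$ and repeat.

With high probability each extension multiplies $|\Phi|$ by at least $1+\epsilon/2$, so the process stops with $j<J$. Negating $h$ if necessary, we then have $\Phi(u)=A\ge\alpha$. With high probability we also have $|\Phi(u,x)|\le(1+\epsilon)A$ for all but an $\epsilon\alpha$ fraction of $x$. For $\theta=\Pr_x[\Phi(u,x)f(x)\le A/2]$ this gives
$$A\le\theta A/2+(1-\theta)(1+\epsilon)A+\epsilon\alpha ,$$
and so $\theta\le4\epsilon$.

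By Hoeffding's inequality and a union bound, one labeled sample of polynomially many suffixes estimates $\Phi(u,x)$ within $\alpha/4$ for all $x$ at once. The sign of this estimate is a hypothesis with error at most $4\epsilon$. Repetition and testing give any desired confidence. □

We now define $\mathcal F$. Put
$$m=\lceil\log^2n\rceil,\qquad d=\lfloor n/(4m)\rfloor .$$
A point is *reserved* if it begins with $0^m$. The reserved points form a negligible fraction of the domain, and we use two kinds of them.

- For $i\in[d]$, written in $m$ bits, the $i$-th *block* consists of the $2^m$ points $\langle i,u\rangle=0^m\,0\,i\,u\,0\cdots0$ with $u\in\{0,1\}^m$.
- The *vault* consists of the points $0^m\,1\,K\,j\,y$. Here $K=(u_1,\dots,u_d)\in(\{0,1\}^m)^d$ is a *key*, $j\in[2^m]$ is written in $m$ bits, and $y$ fills the remaining coordinates, of which there are at least $n/2$. The points sharing $K$ and $j$ are the *copies* of the *cell* $(K,j)$.

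A key is *positive* for a function $g$ if $g(\langle i,u_i\rangle)=1$ for all $i\in[d]$.

A *description* is a string $z$ that encodes a circuit $g$ on $n$ variables, a *password* $a\in\{0,1\}^m$, and arbitrary padding. We require that $2|z|<2^m$, and that $g$ equal 1 on at least a $1/|z|$ fraction of each block. A key is *valid* if it is positive for $g$ or has $u_1=a$. Let $\hat z=1z_11z_2\cdots1z_{|z|}00\cdots0$, a string of length $2^m$, and set
$$c_z(x)=\begin{cases}\hat z_j&\text{if $x$ is a copy of $(K,j)$ and $K$ is valid,}\\ 0&\text{if $x$ is a copy of $(K,j)$ and $K$ is not valid,}\\ g(x)&\text{if $x$ is outside the vault.}\end{cases}\tag{1}$$

The class $\mathcal F$ consists of all the functions $c_z$. Its polynomial-size subclass $\mathcal F^{(e)}$ consists of those with $|z|\le n^e$. Equation (1) can be evaluated in time $\mathrm{poly}(n,|z|)$. Since the vault determines $z$, we have $\mathrm{size}(c_z)=|z|$.

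**Lemma 3.2** *If $\tau=1/(1-p)\le2^{n/4}$, then $z$ can be recovered from $\mathrm{IMQ}^p(c_z)$ in time $\mathrm{poly}(n,|z|,\tau)$, with failure probability $2^{-\Omega(n)}$.*

**Proof:** To read a cell, query its copies in order until one is answered. There are at most $2^n$ cells. Except with probability $2^n\exp(-3n)$, each has an answered copy among its first $Q=\lceil3n\tau\rceil\le2^{n/2}$. Given a valid key, we can therefore recover $z$ by reading $2|z|+1$ cells.

To find a valid key, interleave two searches. The first samples random points of each block until it receives the answer 1. The second reads the cell $((a',0^m,\dots,0^m),1)$ for each $a'\in\{0,1\}^m$ until it reads a 1. Either search can end only with a valid key.

Suppose $|z|\tau\le2^{m/2}$. The number of answered positive points in a block is binomial with mean at least $2^m/(|z|\tau)\ge2^{m/2}$. By the Chernoff bound, except with probability $d\exp(-2^{m/2}/8)$, these points make up at least a $1/(2|z|\tau)$ fraction of every block. The first search then ends within $\lceil 2n|z|\tau\rceil$ queries per block, except with probability $d\exp(-n)$.

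If instead $|z|\tau>2^{m/2}$, the second search ends within $2^mQ\le(|z|\tau)^2Q$ queries. □

For the lower bound we pass through an intermediate task. Given an integer $\ell\ge1$, put $\ell(x)=\ell$ if $x$ lies in a block, and $\ell(x)=1$ otherwise. Let $G_\ell$ be the random function with independent values and $\Pr[G_\ell(x)=1]=2^{-\ell(x)}$. Call a function *$\ell$-dense* if it equals 1 on at least a $2^{-\ell-1}$ fraction of each block.

**Definition 3.3** *A* test *is a randomized algorithm with access to $\mathrm{NMQ}^\eta(g)$, for a function $g$ on $n$ variables. It outputs a bit $v$ and a list of keys. It* wins *if $v=1$ or some listed key is positive for $g$. Let $\bar v=\Pr[v=1]$ when $g=G_\ell$.*

*The algorithm is an* $(n,s,\ell,\eta)$-test with gap $\alpha$ *if it wins with probability at least $\bar v+\alpha$ on every $\ell$-dense $g$ of circuit size at most $s$. An* assisted *test may also request true values of $g$ outside the blocks.*

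**Lemma 3.4** *For every constant $\lambda$ there is a constant $e$ such that the following holds for all admissible $\eta$ and all $s,\ell$ with $s,2^\ell\le n^\lambda$. If $\mathcal F^{(e)}$ is weakly learnable from $\mathrm{NMQ}^\eta$ alone, then there is a polynomial-time $(n,s,\ell,\eta(n))$-test with gap $1/2$. If $\mathcal F^{(e)}$ is weakly PAC learnable with $\mathrm{NMQ}^\eta$, then there is such an assisted test.*

**Proof:** Choose $e$ so that $n^e\ge2n^\lambda$ and $n^e$ bits suffice to encode a password and any circuit of size $n^\lambda$. Let $\mathcal A$ be the learner. Let $t$ be a polynomial such that, on targets of size $n^e$, $\mathcal A$ runs in time $t$ and achieves correlation $1/t$. Put $\rho=1-2\eta$.

The test runs $\mathcal A$ for at most $t$ steps and handles its requests as follows.

- **Queries outside the vault** are passed to $\mathrm{NMQ}^\eta(g)$.
- **Queries in the vault** are answered by 0 with persistent noise of rate $\eta$. Their keys are added to the list.
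- **Random examples**, if any, are uniform points labeled with true values of $g$. If such a point is reserved, the test halts with $v=0$.

Let $h$ be the resulting hypothesis, or the zero function if there is none. The test queries $\lceil nt^2/\rho^2\rceil$ uniform points. It sets $v=1$ if the empirical correlation of $h$ with the noisy answers is at least $\rho/(2t)$.

Except with negligible probability, these last points are distinct, previously unused, and not reserved. For $g=G_\ell$ their labels are then independent fair coins, so $\bar v$ is negligible by Hoeffding's inequality.

Now fix an $\ell$-dense $g$ of size at most $s$. Choose $a$ uniformly, and let $z$ be a description of $(g,a)$ of length $n^e$. Couple the simulation with a true run of $\mathcal A$ on $c_z$, using the same coins, example points, and noise. The two runs agree until an example is reserved or a vault query has a valid key.

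The simulation is independent of $a$, so it lists a key with $u_1=a$ with probability at most $t2^{-m}$. A reserved example also has probability at most $t2^{-m}$. Hence, with probability $1-o(1)$, either a positive key is listed or $\mathrm{corr}(h,c_z)\ge1/t$. Since $c_z=g$ on unreserved points, Hoeffding's inequality shows that the second alternative gives $v=1$ except with negligible probability. □

The next lemma is the main reduction. It allows the function being learned to have its own number of variables $n_0$ and its own noise rate $\eta_0$.

**Lemma 3.5** *There is an absolute constant $C_0$ with the following property. Fix constants $b\ge1$ and $0<\gamma\le1$. For each $n_0$, let $n,\ell,\eta,\eta_0$ be efficiently computable parameters with*
$$n\le n_0\le n^{O(1)},\qquad n^{-O(1)}\le\eta\le\tfrac12-n^{-O(1)},\qquad 0\le\eta_0<\tfrac12 .$$
*Assume that*

- **(A)** $\displaystyle\Big(\frac{1-\eta_0}{1-2\eta_0}\Big)^{\ell}\le\frac{1-\eta}{1-2\eta}$*, and*
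- **(B)** *either $\ell=\lceil\log(1/\eta)\rceil$, or $\ell=1$ and $\eta\ge n^{-1+\gamma}$.*

*If there is a polynomial-time $(n,n_0^{b+C_0},\ell,\eta)$-test with gap $\alpha\ge1/\mathrm{poly}(n)$, then $\mathrm{SIZE}(n_0^b)$ is weakly learnable from $\mathrm{NMQ}^{\eta_0}$ alone, with negligible failure probability. If $\eta_0=0$, an assisted test suffices. At length $n_0$, the learner uses only the test for the corresponding $n$, as a black box.*

**Proof:** Let $R$ be the test and $s=n_0^{b+C_0}$. We may assume that $R$ queries all $d$ block points of each key it lists. Let the polynomial $q$ bound both its number of queries and the length of its list.

For a queried block point $x$, let $\pi(x)$ be the conditional probability that $G_\ell(x)=1$ given the noisy answer received. In the first case of (B),
$$\pi(x)\le\frac{2^{-\ell}(1-\eta)}{2^{-\ell}(1-\eta)+(1-2^{-\ell})\eta}\le\frac12 .$$
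In the second case, $\pi(x)\le1-\eta$. So in both cases a listed key $K$, with block points $x_1,\dots,x_d$, satisfies
$$M_K:=\sum_{i=1}^d(1-\pi(x_i))\ge n^{\gamma/2}.\tag{2}$$
Fix an even constant $k$ with $qk^kn^{-\gamma k/4}\le\alpha/8$. Let $N$ be the least power of two with $N\ge4q^2/\alpha$.

A *table* has $N$ rows of $\ell$ bits each. A *noisy copy* of a string or table is obtained by flipping each bit independently with probability $\eta_0$. In Steps 1–3 we distinguish noisy copies of tables with small circuits from uniform tables. Step 4 turns the distinguisher into a learner.

**Step 1: running the test on a noisy table.** Put $\beta=\eta_0/(1-2\eta_0)$. For strings $y,y'$ of equal length, let $w(y,y')$ be the product over coordinates of $1+\beta$ where they agree and $-\beta$ where they differ. We have
$$(1-\eta_0)(1+\beta)-\eta_0\beta=1,\qquad \eta_0(1+\beta)-(1-\eta_0)\beta=0 .$$
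Therefore, if $y$ is a noisy copy of $y^\circ$,
$$\mathbf E[w(y,y')]=\mathbf 1[y^\circ=y'].\tag{3}$$

For strings of length at most $\ell$, condition (A) gives $w\le(1+\beta)^\ell\le(1-\eta)/(1-2\eta)$. It also gives
$$-w\le\beta(1+\beta)^{\ell-1}\le(1+\beta)^\ell-1\le\frac{\eta}{1-2\eta}.$$
Hence $\eta+(1-2\eta)w$ lies in $[0,1]$ for such strings.

Choose a uniformly random affine map over $\mathrm{GF}(2)$,
$$x\mapsto(\varphi(x),\mu(x))\in\{0,1\}^{\log N}\times\{0,1\}^\ell .$$
Its values are uniform and pairwise independent. For a table $T$, let $T[x]$ be the first $\ell(x)$ bits of row $\varphi(x)$, and let $\mu[x]$ be the first $\ell(x)$ bits of $\mu(x)$. Define
$$g_T(x)=\mathbf 1\big[T[x]=\mu[x]\big].$$

Given a table $Y$, we simulate $R$ as follows.

- A new noisy query $x$ is answered by 1 with probability $\eta+(1-2\eta)\,w(Y[x],\mu[x])$. Repeated queries get the same answer.
- A request for a true value, which occurs only if $\eta_0=0$, is answered by $g_Y(x)$.
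- If $R$ asks about two distinct points with the same value of $\varphi$, we stop and declare a *collision*.

Fix $T$ and the affine map, and let $Y$ be a noisy copy of $T$. Before a collision, each new point reads an unused row, whose noise is independent of the past. By (3), its answer is 1 with conditional probability $\eta+(1-2\eta)g_T(x)$. True values are also correct, since $Y=T$ when $\eta_0=0$. So the simulation has exactly the law of a run of $R$ on $g_T$, stopped at the first collision.

**Step 2: a score of constant degree.** For a listed key $K$ with block points $x_1,\dots,x_d$, put
$$W_K=\Big(\frac1{M_K}\sum_{i=1}^d\big(g_T(x_i)-\pi(x_i)\big)\Big)^k .$$
Then $W_K\ge0$, and $W_K=1$ if $K$ is positive for $g_T$. Define the *score* $Z$ to be 1 after a collision, and $v+\sum_KW_K$ otherwise. The score is nonnegative, and it is at least 1 whenever there is a collision or $R$ wins.

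Call $T$ *succinct* if $g_T$ has circuit size at most $s$ for every affine map. For fixed $T$, the values of $g_T$ on a block are pairwise independent with mean $2^{-\ell}$. By Chebyshev's inequality, $g_T$ fails to be $\ell$-dense with probability at most $4d\,2^{\ell-m}\le\alpha/8$. Step 1 and the gap of $R$ now give
$$\mathbf E[Z]\ge\bar v+7\alpha/8\qquad\text{for every succinct }T.\tag{4}$$

Next let $T$ be uniform. Before a collision, each new point reads a fresh uniform row of $T$. We can therefore couple the simulation, including the values of $g_T$ at the queried points, with a run of $R$ on $G_\ell$ that is independent of the affine map. The two agree until the first collision. By pairwise independence, a collision has probability at most $q^2/(2N)\le\alpha/8$.

In the run on $G_\ell$, condition on the coins of $R$ and all answers. No true value inside a block has been revealed. So for a listed key, the variables $\xi_i=G_\ell(x_i)-\pi(x_i)$ are independent and centered, and
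$$|\mathbf E\,\xi_i^j|\le\mathbf E\,\xi_i^2\le1-\pi(x_i)\qquad(j\ge2).$$

Expand $\mathbf E(\sum_i\xi_i)^k$, and group the terms by the partition of the $k$ factors into classes with equal index. Partitions with a singleton class contribute zero. Each of the others has at most $k/2$ classes and contributes at most $M_K^{k/2}$. There are at most $k^k$ partitions, so (2) gives
$$\mathbf E[W_K]\le k^kM_K^{-k/2}\le k^kn^{-\gamma k/4}.$$
Summing over the list and adding the collision probability, we obtain
$$\mathbf E[Z]\le\bar v+\alpha/4\qquad\text{for uniform }T.\tag{5}$$

**Step 3: estimating the score without the true table.** Let $\omega$ consist of the affine map and all coins of the simulation. The run is determined by $(Y,\omega)$, and $T$ enters the score only through the $W_K$.

Expand each $W_K$ into $d^k$ products. Each product reads a set $S$ of at most $k$ rows of $T$. Grouping by $S$, and assigning the collision term or $v$ to $S=\emptyset$, we get
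$$Z=\sum_{|S|\le k}Z_S(T_S,Y,\omega).$$
Each $Z_S$ is computable in polynomial time, and $|Z_S|\le1+qd^k$.

For an assignment $V$ to the rows in $S$, let $Y^{S,V}$ be $Y$ with those rows replaced by a *fresh* noisy copy of $V$. Define the randomized statistic
$$D(Y)=\sum_{|S|\le k}\ \sum_{V\in\{0,1\}^{\ell|S|}}w(Y_S,V)\;Z_S(V,Y^{S,V},\omega).\tag{6}$$
It does not use $T$. It has at most $(N+1)^k2^{\ell k}$ terms, and $|w(Y_S,V)|\le(1-2\eta)^{-k}$ by (A). So $D$ is computable in polynomial time, and $|D|\le\Lambda$ for a polynomial $\Lambda$.

Fix $T$, and let $Y$ be a noisy copy of it. Then $Y_S$ is independent of $(Y^{S,V},\omega)$. By (3), the term of (6) indexed by $(S,V)$ has expectation
$$\mathbf 1[T_S=V]\cdot\mathbf E\big[Z_S(V,Y^{S,V},\omega)\big].$$
When $V=T_S$, the table $Y^{S,V}$ is again a noisy copy of $T$. It follows that
$$\mathbf E[D(Y)]=\mathbf E[Z]\qquad\text{for every }T.\tag{7}$$

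A noisy copy of a uniform table is uniform. Let $U$ be a uniform table. Combining (4), (5), and (7), we find that a noisy copy $Y$ of any succinct table satisfies
$$\mathbf E[D(Y)]-\mathbf E[D(U)]\ge5\alpha/8.\tag{8}$$

**Step 4: learning.** Let $f\in\mathrm{SIZE}(n_0^b)$ be the target, and let $\tilde f$ be the random function given by $\mathrm{NMQ}^{\eta_0}(f)$. Take a field $\mathbb F$ of characteristic two with $n_0\le|\mathbb F|<2n_0$, and fix distinct elements $\zeta_1,\dots,\zeta_{n_0}$.

A table has $L=N\ell=\mathrm{poly}(n_0)$ entries. Read the binary row and column numbers of an entry as the coefficients of a polynomial over $\mathbb F$. This gives distinct polynomials $P_1,\dots,P_L$ of degree less than a constant $r$. For a uniform seed $\sigma\in\{0,1\}^{[n_0]\times\mathbb F}$, put
$$X_i=\big(\sigma_{j,P_i(\zeta_j)}\big)_{j\in[n_0]}\in\{0,1\}^{n_0}.$$
For $i\ne i'$, the points $X_i$ and $X_{i'}$ share fewer than $r$ seed bits.

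For every seed, the table $T=(f(X_i))_{i\le L}$ is succinct. Indeed, for large $n$ we have $r,\ell,\log N\le n_0$. To compute $g_T$, we evaluate the affine map, compute at most $\ell$ points $X_i$ from the hardwired seed, and apply $f$ to each. This takes at most $n_0^{b+C_0}$ gates for an absolute constant $C_0$. In particular, $C_0$ does not depend on the running time of $R$.

The points $X_i$ are distinct except with probability $L^22^{r-n_0}$. When they are distinct, $(\tilde f(X_i))_i$ is a noisy copy of $T$. Define the hybrids
$$E_i=\mathbf E\big[D(\tilde f(X_1),\dots,\tilde f(X_i),U_{i+1},\dots,U_L)\big].$$
Since $|D|\le\Lambda$, inequality (8) gives $E_L-E_0\ge\alpha/2$. Write
$$D_i=D(\tilde f(X_1),\dots,\tilde f(X_{i-1}),U_i,\dots,U_L).$$
Averaging over the bit $U_i$ shows that
$$E_i-E_{i-1}=\mathbf E\big[D_i\cdot(-1)^{U_i+\tilde f(X_i)}\big].\tag{9}$$

We build a candidate hypothesis as follows. Choose at random an index $i\in[L]$, the seed bits not read by $X_i$, the bits $U_i,\dots,U_L$, the coins of $D$, and a uniform threshold $\theta\in[-\Lambda,\Lambda]$. Regard the remaining seed bits as the input $x=X_i$.

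Each earlier point $X_{i'}$ depends on fewer than $r$ bits of $x$. So at most $L2^r$ queries tabulate all the values of $\tilde f$ that $D_i$ can need. This gives a circuit $h$, which makes no oracle calls, such that
$$(-1)^{h(x)}=(-1)^{U_i}\,\mathrm{sign}(D_i-\theta).$$
The average of this sign over $\theta$ is $D_i/\Lambda$. By (9),
$$\mathbf E[\mathrm{corr}(h,\tilde f)]\ge\frac{\alpha}{2\Lambda L}=:8\epsilon .$$

The noise at unqueried points is independent of $h$. Therefore
$$\big|\mathbf E[\mathrm{corr}(h,\tilde f)]-(1-2\eta_0)\,\mathbf E[\mathrm{corr}(h,f)]\big|\le2L2^{r-n_0}.$$
It follows that $\mathbf E[\mathrm{corr}(h,f)]\ge4\epsilon$, and so $\mathrm{corr}(h,f)\ge3\epsilon$ with probability at least $\epsilon$.

The learner generates $\lceil n_0/\epsilon\rceil$ candidates. It estimates the correlation of each with $f$ within $\epsilon$, by querying uniform points and dividing the empirical correlation by $1-2\eta_0$. This takes polynomial time, since (A) implies $\eta_0\le\eta$. It outputs the candidate with the largest estimate.

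It remains to account for persistence. All queries are chosen independently of the noise, and each has at least $n_0-r$ uniform coordinates. So the different repetitions and estimation samples use disjoint sets of points, except with probability $2^{-\Omega(n_0)}$. Up to this error their noise is independent. Hence the output has correlation at least $\epsilon$ with $f$, except with negligible probability. □ (Lemma 3.5)

**Proof of Theorem 1.1:** Part 1 is Lemma 3.2.

For part 2, suppose that $\mathcal F$ is weakly PAC learnable with $\mathrm{NMQ}^\eta$ for some admissible $\eta$. Take $b=1$, $n_0=n$, $\eta_0=0$, and $\ell=\lceil\log(1/\eta)\rceil$. Conditions (A) and (B) hold, and Lemma 3.4 supplies the required assisted test. By Lemma 3.5, $\mathrm{SIZE}(n)$ is weakly learnable from perfect MQs. By Lemma 3.1, every class is then PAC learnable over the uniform distribution with perfect MQs, contrary to the assumption.

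The statement about exact learning follows by simulating equivalence queries with random examples. □ (Theorem 1.1)

## 4 Separation from Any Class That Is Hard with Noisy MQs

In Theorems 1.2 and 1.3 the second statement trivially implies the first. For the converse, recall that each $\mathcal F^{(e)}$ has polynomial size and is exactly learnable from incomplete MQs. It therefore suffices to show, in the relevant model, that if every $\mathcal F^{(e)}$ is weakly learnable, then so is every $\mathrm{SIZE}(n^b)$.

With $\ell=1$, condition (A) holds at $\eta_0=\eta$, so the reduction loses nothing in the noise rate. Very small rates require $\ell>1$, and (A) then needs some slack. We obtain it by running the learner on fewer variables, where it has to tolerate more noise.

**Proof of Theorem 1.2:** Assume that every $\mathcal F^{(e)}$ is weakly learnable from $\mathrm{NMQ}^\eta$ alone. Fix $b$, and let $c\ge1$ be a constant for which $\eta$ is admissible. Given $n_0$, put $\eta_0=\eta(n_0)$. We choose $n$ and $\ell$ as follows, and use the rate $\eta(n)$ for the test.

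If $\eta_0\ge n_0^{-1/2}$, take $n=n_0$ and $\ell=1$. Then (A) is an equality, and (B) holds with $\gamma=1/2$.

If $\eta_0<n_0^{-1/2}$, take $n=\lfloor n_0^{1/(4c)}\rfloor$ and $\ell=\lceil\log(1/\eta(n))\rceil$, so that (B) holds. We have $\eta(n)\ge n^{-c}\ge n_0^{-1/4}$ and $\ell\le\log n_0$. Consequently
$$\Big(\frac{1-\eta_0}{1-2\eta_0}\Big)^\ell\le1+O\big(n_0^{-1/2}\log n_0\big)\le1+\eta(n)\le\frac{1-\eta(n)}{1-2\eta(n)},$$
which is (A).

In both cases $n\le n_0\le n^{5c}$. So $n_0^{b+C_0}$ and $2^\ell$ are at most $n^\lambda$ for a constant $\lambda$ depending only on $b$ and $c$. Lemma 3.4 gives an unassisted test with gap $1/2$. Lemma 3.5 then gives a weak learner for $\mathrm{SIZE}(n_0^b)$ from $\mathrm{NMQ}^{\eta(n_0)}$ alone. □ (Theorem 1.2)

When the learner expects noise-free examples, a test with only noisy access to $g$ cannot supply them. We label the examples by a separate circuit instead, which is given as advice.

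**Proof of Theorem 1.3:** Assume that every $\mathcal F^{(e)}$ has a non-uniform weak PAC learner with $\mathrm{NMQ}^\eta$. Fix $b$, and put $s=n^{b+C_0}$. Choose $e\ge1$ so that $n^e$ bits can encode a password together with any circuit that applies a circuit of size $s$ on the blocks and a circuit of size $n^b$ elsewhere. Let $\mathcal A$ learn $\mathcal F^{(e)}$ in polynomial time $t$, with correlation $1/t$ and failure probability $\delta(n)=o(1)$.

For functions $f$ and $g$, let $\mathcal A[f,g]$ be the following run of $\mathcal A$, cut off after $t$ steps.

- Random examples are labeled by $f$.
- Queries in the blocks go to $\mathrm{NMQ}^\eta(g)$.
- Queries in the vault are answered by 0 with persistent noise.
- All other queries go to $\mathrm{NMQ}^\eta(f)$.

A learner with target $f$ can carry out $\mathcal A[f,G_1]$, sampling the values of $G_1$ as needed. Call $f\in\mathrm{SIZE}(n^b)$ *bad* if the output $h$ of this run satisfies
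$$\Pr[\mathrm{corr}(h,f)\ge1/(4t)]<1-\delta(n)-1/n .$$
If no function of length $n$ is bad, this procedure is a weak learner at that length.

Otherwise, fix a circuit for a bad function $f^*$, and define a test with oracle $\mathrm{NMQ}^\eta(g)$. The test runs $\mathcal A[f^*,g]$ and lists the keys of all vault queries. It then estimates $\mathrm{corr}(h,f^*)$ within $1/(8t)$, with negligible failure probability. It sets $v=1$ if the estimate is at least $1/(2t)$. The test is unassisted, and because $f^*$ is bad,
$$\bar v\le1-\delta(n)-1/n+n^{-\omega(1)} .$$

Now let $g$ be 1-dense and of size at most $s$. Let $z$, of length $n^e$, describe a uniform password and the function equal to $g$ on the blocks and to $f^*$ elsewhere. Couple $\mathcal A[f^*,g]$ with a true run on $c_z$, as in Lemma 3.4. With probability at least $1-\delta(n)-2t2^{-m}$, either a positive key is listed or $\mathrm{corr}(h,c_z)\ge1/t$.

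In the second case $\mathrm{corr}(h,f^*)\ge1/t-2^{1-m}\ge3/(4t)$, so $v=1$ whenever the estimate is accurate. Thus the test has gap at least $1/(2n)$. Lemma 3.5, with $n_0=n$, $\eta_0=\eta$, and $\ell=1$, turns it into a weak learner for $\mathrm{SIZE}(n^b)$ at length $n$.

The polynomial bounds on time and correlation do not depend on $f^*$. The advice at length $n$ consists of the advice of $\mathcal A$, one bit saying whether a bad function exists, and a circuit for $f^*$ if one does. □ (Theorem 1.3)

## 5 Concluding Remarks

The gap between incomplete and noisy teachers does not depend on the hardness of noisy parities. It follows from the existence of any class that is hard to learn with perfect queries over the uniform distribution. For weak learning from queries alone, it exists exactly when the noisy teacher fails on some polynomial-size class.

Our necessity statements concern weak learning over the uniform distribution, in polynomial time. We do not know whether a class that is hard only in the distribution-free or the exact model yields a separation that works for all omission rates at once. It also remains open whether Theorem 1.3 holds for uniform learners.
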